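# Accumulations without Oversampling—Dimension-Free Spectral Error of Sparse Sketches in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Yang (2021) build a sketching matrix for kernel ridge regression (KRR) by adding up $m$ rescaled sub-sampling matrices. We ask how close the best such matrix with exactly $d$ columns comes to the best rank-$d$ approximation in the operator norm. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the normalized $n$-by-$n$ kernel matrix, and let $\tau_d=\sum_{i>d}\sigma_i$. For $m=1$, the Nyström method, the optimal error can approach $(d+1)\tau_d$. We prove that for every $m\ge3$ it is at most $\max\{\sigma_{d+1},\,20\tau_d/m\}$. The constant does not depend on $d$, $n$ or the eigenvectors, and the rate in $m$ is sharp. In particular, a bounded number of accumulations matches the truncated eigendecomposition whenever the spectrum decays geometrically. For $m=2$ we prove the bound $400\,n\,\sigma_{d+1}$, which has the order conjectured for $m=1$ by Goreinov, Tyrtyshnikov and Zamarashkin.

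## 1 Introduction

Sketching reduces KRR from $n$ unknowns to $d$ by means of a matrix $S\in\mathbb R^{n\times d}$. The projection dimension $d$ sets the size of the linear system, and the number of non-zero entries of $S$ sets the number of kernel evaluations.

Chen and Yang (2021) separate these two costs by taking $S$ to be a sum of $m$ random sub-sampling matrices. Let $d_\delta$ be the number of eigenvalues above a target level $\delta$. Their guarantee holds when $d\gtrsim d_\delta\log^2n$ and $md\gtrsim M\log^3n$, where $M$ measures incoherence. They interpret $d_\delta$ as the unavoidable dimension, and $m$ as a resource that can replace further columns.

It is natural to ask whether $m$ can replace *all* further columns. Suppose that $d=d_\delta$ exactly, and that the accumulated matrices may be chosen after seeing the kernel matrix. How many are needed to reach error $\delta$? One might expect the answer to grow with $d$, since $d$ sparse vectors must capture $d$ eigenvectors simultaneously with none to spare. We show that it does not. About $\delta^{-1}\sum_{i>d}\sigma_i$ accumulations suffice, as many as for a single eigenvector.

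Data-dependent sketches have a long history, and three lines of work are closest to ours.

First, for $m=1$ the problem is column subset selection. The error can be made at most $(1+d(n-d))\sigma_{d+1}$ (Gu and Eisenstat, 1996), and at most $\sigma_{d+1}+d\tau_d$ (Osinsky, 2023). The factor $d$ in the latter bound is necessary (Deshpande et al., 2006). A conjecture of Goreinov et al. (1997), to our knowledge open in general, would improve the former bound to $n\sigma_{d+1}$.

Second, spectral sparsification selects $O(k)$ landmarks with error $O(\sigma_{k+1}+\tau_k/k)$ (Batson et al., 2012; Cohen et al., 2016; see also Dolbeault et al., 2023). This gives the order of our bound once $m$ exceeds a constant times $d$. For smaller $m$, one can select $d+m-1$ landmarks as in Guruswami and Sinop (2012), truncate to rank $d$, and pass to echelon form. The resulting bound $\sigma_{d+1}+(1+d/m)\tau_d$ still grows linearly in $d$.

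Third, Magdon-Ismail and Boutsidis (2015) study the same class of matrices under the name of sparse linear encoders. Their guarantee concerns the trace of the error and requires $m>d$.

### 1.1 Our contributions

We remove the factor $d$ for every $m\ge3$. We also show that an average of $1+3\tau_d/\sigma_{d+1}$ non-zero entries per column attains the optimal error $\sigma_{d+1}$ exactly. For $m=2$, a different argument improves the factor $1+d(n-d)$ to $400n$. Lower bounds show that the rate $\tau_d/m$ is sharp, and that for large $d$ it can improve by at most a factor of order $\log d$.

These results describe what accumulations can achieve. Our constructions use eigendecompositions, and we do not claim that they speed up training.

### 1.2 Paper outline

Section 2 fixes notation. Section 3 gives the construction, the error bounds and their consequences for KRR. Section 4 works out two examples, and Section 5 lists open questions. The proofs are in the appendix.

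## 2 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the coordinate vectors, and $\operatorname{nnz}$ for the number of non-zero entries. The letter $C$ denotes absolute constants. For $A\succeq0$, let $\sigma_i(A)$ be the $i$-th largest eigenvalue and $\tau_d(A)=\sum_{i>d}\sigma_i(A)$. Let $\chi_s(A)$ be the sum of the $s$-by-$s$ principal minors, which is the $s$-th elementary symmetric polynomial of the eigenvalues.

### 2.1 Kernel ridge regression

We observe $\mathbf y_i=f^*(x_i)+\varepsilon_i$ for $i\in[n]$, with fixed inputs and i.i.d. centered noise of finite variance. Let $K$ be the kernel matrix. The KRR estimator $\hat f_n$ has fitted values $K(K+n\lambda I)^{-1}\mathbf y$. The risk of an estimator is $\mathcal R(\hat f)=\frac1n\sum_i\mathbb E(\hat f(x_i)-f^*(x_i))^2$.

Throughout, $1\le d<n$, $\sigma_i=\sigma_i(K/n)$, $\tau_d=\tau_d(K/n)$ and $d_\delta=\#\{i:\sigma_i>\delta\}$. We write $K/n=U_1\Sigma_1U_1^\top+U_2\Sigma_2U_2^\top$, where $U_1$ holds the top $d$ eigenvectors.

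### 2.2 Sketching methods

For $A\succeq0$, put $A_S=AS(S^\top AS)^\dagger S^\top A$. The sketched estimator $\hat f_S$ has fitted values $K_S(K_S+n\lambda I)^{-1}\mathbf y$. We measure a sketch by

$$\operatorname{err}(S)=\tfrac1n\|K-K_S\|.$$

**Definition 2.1 (Accumulation).** *An $m$-accumulation is a sum of $m$ matrices, each with at most one non-zero entry per column. Equivalently, it is a matrix with at most $m$ non-zero entries per column. We denote by $\mathcal E_{d,m}$ the infimum of $\operatorname{err}(S)$ over all $n$-by-$d$ $m$-accumulations.*

Since $K_S$ has rank at most $d$, we always have $\mathcal E_{d,m}\ge\sigma_{d+1}$.

If $P$ projects onto the range of $A^{1/2}S$, then $A-A_S=A^{1/2}(I-P)A^{1/2}$. So the error depends only on the range of $S$, and does not increase when the range grows. The same formula gives three standard facts.

- **(F1)** $A-A_S\preceq(I-SB)^\top A(I-SB)$ for every $B$, with equality for some $B$. Hence $\operatorname{err}$ is upper semicontinuous in $S$.
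- **(F2)** If $A'=A-A_S$, then $A-A_{[S,x]}=A'-A'_x$.
- **(F3)** If $A\succ0$ and $Q$ is an orthonormal basis of $\operatorname{range}(S)^\perp$, then $A-A_S=Q(Q^\top A^{-1}Q)^{-1}Q^\top$.

## 3 Accumulations without oversampling

### 3.1 Introduction to the construction

We choose the columns one at a time. When $l$ columns remain, the *tail* of the current residual is the part beyond its top $l$ eigenvalues. A new column removes one leading direction and adds a rank-one matrix to the tail. A well-chosen landmark increases the trace of the tail by a factor of at most $1+1/l$, and these factors multiply to $d+1$. This is the mechanism behind the bound of Osinsky (2023).

We let the trace grow and control only the largest eigenvalue. Each new column is made orthogonal to the tail eigenvectors whose eigenvalues are already large, at a cost of one extra entry per eigenvector. Freezing dangerous directions in this way is familiar from discrepancy theory (Beck and Fiala, 1981). The key point here is that frozen eigenvalues stop feeding the growth of the trace, and this saving pays for the extra entries.

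> **Algorithm 1: Construction of a sparse sketch**
>
> **Input:** $K$, the dimension $d$, and a level $\beta>0$ with $\beta\ge\sigma_{d+1}$.
>
> Set $\theta=\beta/2$ and $A^{(d)}=K/n$. For $l=d,d-1,\dots,1$:
>
> 1. Let $U$ hold the top $l$ eigenvectors of $A^{(l)}$. Let $V$ hold the other eigenvectors with eigenvalue above $\theta$, and let $j$ be their number. Let $T$ be the part of $A^{(l)}$ orthogonal to $[U,V]$, and $t=\operatorname{tr}T$.
> 2. Set $a=0$ if $t\le l\theta$, and $a=\lfloor t/\theta\rfloor$ otherwise.
> 3. Choose $x$ with $\operatorname{nnz}(x)\le j+a+1$, $V^\top x=0$, $\|U^\top x\|=1$ and $x^\top Tx\le\min\{t/l,\theta\}$.
> 4. Append $x$ to $S$, and set $A^{(l-1)}=A^{(l)}-A^{(l)}_x$.
>
> **Output:** the $n$-by-$d$ matrix $S$.

### 3.2 Error analysis

**Theorem 1 (Error and density).** *For every $K\succeq0$ and every positive $\beta\ge\sigma_{d+1}$, each step of Algorithm 1 is feasible, and its output satisfies*

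$$\operatorname{err}(S)\le\beta,\qquad \operatorname{nnz}(S)\le d\Big(1+\frac{3\tau_d}{\beta}\Big).$$

Some columns of this sketch may be much longer than the average. Their entries can be spread over the short columns with an arbitrarily small change of the range. This gives our main result.

**Theorem 2 (Three or more accumulations).** *For every $K\succeq0$ and every $m\ge3$,*

$$\sigma_{d+1}\le\mathcal E_{d,m}\le\max\Big\{\sigma_{d+1},\ \frac{20\,\tau_d}{m}\Big\}.$$

**Remark.** If $\sigma_{i+1}\le\gamma\sigma_i$ for all $i>d$ and some $\gamma<1$, then $\mathcal E_{d,m}=\sigma_{d+1}$ as soon as $m\ge20/(1-\gamma)$, whatever the eigenvectors are. The spreading step can make $S$ ill-conditioned. It is unnecessary when only the total density matters, as it does for the cost of forming $KS$.

The spreading step needs three entries per column. For two entries we use the following statement about tight frames.

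**Proposition 3.1.** *Let $O\in\mathbb R^{N\times d}$ have orthonormal columns. There is a 2-accumulation $X\in\mathbb R^{N\times d}$ such that $O^\top X$ is invertible and $\|X(O^\top X)^{-1}\|^2\le397N$.*

The conjecture of Goreinov et al. (1997) is this statement for 1-accumulations, with $N$ in place of $397N$.

**Theorem 3 (Two accumulations).** *For every $K\succeq0$,*

$$\mathcal E_{d,2}\le\min\big\{400\,n\,\sigma_{d+1},\ C(\tau_d+d\,\sigma_{d+1})\big\}.$$

Thus two accumulations already give error $O(\tau_d)$ whenever $d\sigma_{d+1}=O(\tau_d)$.

Section 4.2 shows that the rate $\tau_d/m$ is sharp for $d=1$. The next theorem shows that it remains nearly sharp as $d$ grows.

**Theorem 4 (Lower bound).** *For all $2\le m\le d$ there are $n$ and $K\succ0$ with $\tau_d\ge\sqrt{md\log d}\;\sigma_{d+1}$ such that every $S\in\mathbb R^{n\times d}$ with $\operatorname{nnz}(S)\le md$ satisfies*

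$$\operatorname{err}(S)\ge\frac{\tau_d}{C\,m\log d}.$$

### 3.3 KRR at the smallest projection dimension

The analysis of Chen and Yang (2021) rests on $K$-satisfiability (Yang et al., 2017). With $d=d_\delta$, a matrix $W$ is $K$-satisfiable with constant $c$ if

$$\|U_1^\top WW^\top U_1-I\|\le\tfrac12,\qquad\|W^\top U_2\Sigma_2^{1/2}\|\le c\,\delta^{1/2}.$$

The first condition requires at least $d_\delta$ columns. Exactly that many suffice.

**Corollary 3.2.** *Let $\delta>0$, $d=d_\delta$, $m\ge\max\{3,\,20\tau_d/\delta\}$ and $c>1$. There is an $n$-by-$d$ $m$-accumulation $S$ whose range has a $K$-satisfiable basis with constant $c$. For every $f^*$ and every $\lambda>0$, it satisfies*

$$\mathcal R(\hat f_S)\le(1+c^2\delta/\lambda)^2\,\mathcal R(\hat f_n).$$

Note that $\tau_d/\delta\le2\sum_{i>d}\sigma_i/(\sigma_i+\delta)$. The statistical dimension $\sum_i\sigma_i/(\sigma_i+\delta)$ therefore splits between the two parameters: eigenvalues above $\delta$ determine $d$, and the others determine $m$.

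## 4 Examples

In place of experiments, we give two matrices for which (F3) yields the error in closed form. In both, $u=n^{-1/2}(1,\dots,1)^\top$ and $\eta>0$ is small.

### 4.1 One accumulation versus two

Let $n=d+1$ and $K/n=(uu^\top+\eta I)^{-1}$, a version of the example of Deshpande et al. (2006). Here $\tau_d=\sigma_{d+1}=1/(1+\eta)$. A sketch whose range has unit normal $q$ has error $1/(\eta+\langle q,u\rangle^2)$.

Every set of $d$ landmarks has $\langle q,u\rangle^2=1/n$, so its error tends to $d+1$ as $\eta\to0$. A Gaussian sketch has $\langle q,u\rangle^2\le2/n$ with probability at least $1/2$, so it also loses a factor of order $d$. The columns $e_i-e_{i+1}$ give $q=u$ and are exactly optimal.

### 4.2 Sharpness of the rate

Let $d=1$, $m<n$ and $K/n=(I-uu^\top+\eta I)^{-1}$, so that $\tau_1<n-1$. A unit vector $x$ with $m$ non-zero entries has $\langle x,u\rangle^2\le m/n$. Its error is $1/(\eta+\langle x,u\rangle^2)$, which exceeds $\tau_1/m$ for small $\eta$. Letting $m$ and $n/m$ grow shows that the constants 3 and 20 in Theorems 1 and 2 cannot be lowered below 1.

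## 5 Conclusion and future work

From three accumulations on, the best sketch with $d$ columns obeys the same operator-norm bound for every $d$. It matches the truncated eigendecomposition once $m\ge20\tau_d/\sigma_{d+1}$.

We have not determined whether $\mathcal E_{d,2}\le C\tau_d$ holds for every spectrum, nor whether the logarithm in Theorem 4 can be gained in the upper bound. It would also be useful to find comparable sketches without reading all of $K$.

## Appendix

### A Proof of Theorem 1

**Lemma A.1.** *Let $U\in\mathbb R^{n\times l}$, $l\ge1$, and $V\in\mathbb R^{n\times j}$ be such that $[U,V]$ has orthonormal columns. Let $T\succeq0$ satisfy $T[U,V]=0$, and put $t=\operatorname{tr}T$. Each of the following is achieved by some $x$ with $V^\top x=0$ and $\|U^\top x\|=1$:*

1. *$\operatorname{nnz}(x)\le j+1$ and $x^\top Tx\le t/l$;*
2. *$\operatorname{nnz}(x)\le j+a+1$ and $x^\top Tx\le t/(a+1)$, for any given integer $a\ge0$.*

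*Proof.* (1) For $J\subset[n]$ of size $j+1$, define $x_J$ by letting $\langle x_J,z\rangle$ be the minor of $[V,z]$ on the rows $J$. Then $x_J$ is supported on $J$ and $V^\top x_J=0$. The Cauchy–Binet formula gives $\sum_Jx_Jx_J^\top=I-VV^\top$. Hence

$$\sum_Jx_J^\top Tx_J=t,\qquad\sum_J\|U^\top x_J\|^2=l.$$

Some $J$ therefore has $U^\top x_J\ne0$ and $x_J^\top Tx_J\le(t/l)\|U^\top x_J\|^2$. Rescale this vector.

(2) Let $s=j+a$, let $u$ be a column of $U$, and put $L=T+\Lambda VV^\top$ with $\Lambda>0$. If $\operatorname{rank}L<s$, apply part (1) with an orthonormal basis of $\operatorname{range}(L)$ in place of $V$ and $0$ in place of $T$. So assume $\operatorname{rank}L\ge s$. Then $\chi_s(L)>0$ and $s<n$.

For $|J|=s+1$, let $L_J$ be the principal submatrix on $J$, and put $\gamma_J=u_J^\top\operatorname{adj}(L_J)u_J\ge0$. Since $Lu=0$,

$$\sum_J\gamma_J=\chi_{s+1}(L+uu^\top)-\chi_{s+1}(L)=\chi_s(L),\qquad\sum_J\det L_J=\chi_{s+1}(L).$$

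Every non-zero product of $s+1$ eigenvalues of $L$ contains at least $a+1$ eigenvalues of $T$. Hence $(a+1)\chi_{s+1}(L)\le t\,\chi_s(L)$, an inequality due to Guruswami and Sinop (2012). So some $J$ has $\gamma_J>0$ and $\det L_J/\gamma_J\le t/(a+1)$. The vector $x=\operatorname{adj}(L_J)u_J/\gamma_J$, supported on $J$, satisfies

$$u^\top x=1,\qquad x^\top Tx+\Lambda\|V^\top x\|^2=\frac{\det L_J}{\gamma_J}\le\frac t{a+1}.$$

Let $\Lambda\to\infty$ along a sequence on which $J$ is constant. The points $(V^\top x,T^{1/2}x)$ are bounded. They lie in the image of $\{x:\operatorname{supp}x\subset J,\ u^\top x=1\}$, which is an affine subspace and hence closed. A limit point gives $x$ supported on $J$ with $u^\top x=1$, $V^\top x=0$ and $x^\top Tx\le t/(a+1)$. Divide it by $\|U^\top x\|\ge1$. ∎

**Feasibility.** If $t\le l\theta$, step 3 of the algorithm is feasible by part (1). Otherwise $t/(a+1)<\theta<t/l$, and part (2) applies.

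**Effect of one column.** Fix $l$ and write $F=(A^{(l)})^{1/2}$ and $E=F(I-UU^\top)$. Put $v=U^\top x$, $b=Uv$ and $y=Ex$. The vectors $v$ and $b$ have unit length, and $y=T^{1/2}x$ because $V^\top x=0$. We have

$$F(I-xb^\top)=FU(I-vv^\top)U^\top+(E-yb^\top).$$

The first term has rank at most $l-1$. Since $Eb=0$, the second satisfies $(E-yb^\top)(E-yb^\top)^\top=EE^\top+yy^\top$. By (F1) and Weyl's inequality for singular values,

$$\sigma_{l-1+i}(A^{(l-1)})\le\sigma_i(EE^\top+yy^\top)\qquad(i\ge1).$$

The matrix $EE^\top+yy^\top$ is block diagonal. On the range of $V$ it equals $A^{(l)}$. On the orthogonal complement it equals $T+yy^\top$, whose norm is at most $2\theta=\beta$. Therefore

$$\sigma_l(A^{(l-1)})\le\max\{\sigma_{l+1}(A^{(l)}),\beta\},\qquad\tau_{l-1}(A^{(l-1)})\le\tau_l(A^{(l)})+\|y\|^2.\tag{1}$$

By (F2) and induction, $\operatorname{err}(S)=\sigma_1(A^{(0)})\le\beta$.

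**Counting the entries.** Let $\Pi_l=l\,\tau_l(A^{(l)})$, so that $\Pi_d=d\tau_d$ and $\Pi_0=0$. Since $\tau_l(A^{(l)})\ge j\theta+t$, the second part of (1) gives

$$\Pi_l-\Pi_{l-1}\ge j\theta+t-(l-1)\|y\|^2.$$

As $\|y\|^2\le t/l$, this is always at least $j\theta$. In particular $\Pi_l\le d\tau_d$ for all $l$.

In a step with $a>0$ we have $t\ge a\theta$ and $\|y\|^2\le\theta$, so the decrease is at least $(j+a)\theta-(l-1)\theta$. Such a step has $l^2\theta<lt\le\Pi_l\le d\tau_d$. The terms $(l-1)\theta$ from these steps therefore add up to at most $d\tau_d/2$. Summing over all steps gives $\theta\sum(j+a)\le\frac32d\tau_d$. Hence $\operatorname{nnz}(S)\le d+3d\tau_d/\beta$. ∎

### B Proofs of Theorem 2 and Corollary 3.2

**Proof of Theorem 2.** Take any positive $\beta\ge\max\{\sigma_{d+1},20\tau_d/m\}$. Theorem 1 gives $S$ with non-zero columns, $\operatorname{err}(S)\le\beta$ and $\operatorname{nnz}(S)-d\le3md/20$.

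Write $m=3h+r$ with $h\ge1$ and $r\in\{0,1,2\}$, and put $w=m-2h$. Then

$$\frac mh+\frac mw=6+\frac rh-\frac{2r}{h+r}\le\frac{20}3.$$

Indeed, the middle expression is at most 6 when $r\le h$, and the only other case is $m=5$.

Call a column *long* if it has $\ell>h$ non-zero entries, and *short* otherwise. A long column satisfies $\lceil\ell/w\rceil\le1+(\ell-1)/w\le(\ell-1)(1/h+1/w)$. The sum of $\lceil\ell/w\rceil$ over the long columns is thus at most $d$. We can therefore assign to each long column its own $b=\lceil\ell/w\rceil-1$ short columns $g_1,\dots,g_b$.

Split the long column as $y=y_0+\dots+y_b$ with $\operatorname{nnz}(y_i)\le w$. Put $g_0=g_{b+1}=0$, fix $\eta>0$, and replace $y,g_1,\dots,g_b$ by

$$x_i=g_{i+1}-g_i+\eta y_i,\qquad i=0,\dots,b.$$

Each $x_i$ has at most $2h+w=m$ non-zero entries. Taking partial sums shows that the $x_i$ span the same space as $y$ together with the vectors $g_i+\eta(y_0+\dots+y_{i-1})$, $1\le i\le b$.

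Doing this for every long column gives an $m$-accumulation. It has the same range as a matrix $S_\eta$ that tends to $S$ as $\eta\to0$. Upper semicontinuity gives $\mathcal E_{d,m}\le\beta$. ∎

**Proof of Corollary 3.2.** Let $\Lambda=\max\{\sigma_1,25c^2\delta\}$ and $A=\Lambda U_1U_1^\top+U_2\Sigma_2U_2^\top$. This matrix has the same tail as $K/n$. Theorem 2 and (F1) give an $m$-accumulation $S$ and a matrix $B$ with $\|A^{1/2}(I-SB)\|^2\le c^2\delta$.

Put $W=SBU_1$. Multiplying by $U_1$ on the right gives $\|I-U_1^\top W\|\le1/5$ and $\|\Sigma_2^{1/2}U_2^\top W\|\le c\delta^{1/2}$. Since $2/5+1/25<1/2$, the matrix $W$ is $K$-satisfiable. It has rank $d$, so it is a basis of the range of $S$.

Since $K/n\preceq A$, (F1) also gives $\operatorname{err}(S)\le c^2\delta$. The risk bound now follows by a standard argument (Alaoui and Mahoney, 2015; Musco and Musco, 2017). The identity

$$(K_S+n\lambda I)^{-1}=\big[I+(K_S+n\lambda I)^{-1}(K-K_S)\big](K+n\lambda I)^{-1}$$

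shows that sketching multiplies the norm of the bias by at most $1+\operatorname{err}(S)/\lambda$. The variance is increasing in the eigenvalues of the kernel matrix, and $K_S\preceq K$. ∎

### C Proofs of Proposition 3.1 and Theorem 3

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use three facts from Marcus et al. (2015a, Section 4; 2015b, Sections 3–5).

- **(M1)** For positive semidefinite $A_i$, the polynomial $\det(\sum_iz_iA_i)$ is stable or zero. Differentiation and real specialization of a variable preserve this property.
- **(M2)** Suppose finitely many real polynomials have equal degree and positive leading coefficients, and all their convex combinations are real-rooted. Then the largest root of any convex combination is at least the largest root of one of them.
- **(M3)** Let $w_a$ be independent random vectors with $\sum_a\mathbb Ew_aw_a^\top=I$ and $\mathbb E\|w_a\|^2\le\eta$. Then $\mathbb E\det(xI-\sum_aw_aw_a^\top)$ is real-rooted, with all roots at most $(1+\sqrt\eta)^2$.

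We first adapt their selection principle to matrix pencils.

**Lemma C.1.** *Let $Z\in\mathbb R^{d\times d}$ and $Y\in\mathbb R^{N\times d}$ be random, and suppose that the matrix obtained by stacking $Z$ above $Y$ has independent square-integrable columns. Put $p(x)=\mathbb E\det(Z^\top Z-xY^\top Y)$.*

1. *The polynomial $p$ depends only on the second moment matrices of the columns. It is zero or has all its roots in $[0,\infty)$.*
2. *If the columns are finitely supported and $p>0$ on $[0,x_0]$, then some realization has $Z^\top Z\succ x_0Y^\top Y$.*

*Proof.* (1) Let $\Gamma_j$ be the second moment matrices and $D=\operatorname{diag}(uI_d,wI_N)$. The coefficient of $z_1\cdots z_d$ in $\det(D+\sum_jz_j\Gamma_j)$ is linear in each $\Gamma_j$. For $\Gamma_j=v_jv_j^\top$ it equals $\det D\cdot\det(v_i^\top D^{-1}v_j)_{i,j}$. By independence, the coefficient is therefore $w^Np(-u/w)$ in general. By (M1), this is stable in $(u,w)$ or zero. Every complex $x\notin[0,\infty)$ equals $-u/w$ for some $u,w$ in the upper half-plane.

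(2) Conditioning on the first column writes $p$ as a convex combination of polynomials $p_i$. Part (1) applies to all their convex combinations. Discard the $p_i$ that vanish identically. The others have $p_i(-1)>0$, so the polynomials $y^dp_i(1/y-1)$ satisfy the hypotheses of (M2).

The largest root of $y^dp(1/y-1)$ is less than $1/(1+x_0)$. By (M2), some $p_i$ has the same property, which means that $p_i>0$ on $[-1,x_0]$. Repeat this for the remaining columns. We reach a realization with $\det(Z^\top Z-xY^\top Y)>0$ on $[-1,x_0]$. This matrix is positive definite at $x=-1$, so it remains so up to $x_0$. ∎

The next lemma is a continuous form of the barrier method of Batson et al. (2012).

**Lemma C.2.** *Let $\bar Z\in\mathbb R^{d\times d}$ and $\epsilon\ge0$ satisfy $\Omega:=(\bar Z^\top\bar Z)^{-1}\preceq I$ and $\epsilon\operatorname{tr}\Omega\le1/8$. Let $Z_s=\bar Z+\sqrt s\,G$, where $G$ is standard Gaussian. Then the $d$ roots of $\mathbb E\det(Z_\epsilon^\top Z_\epsilon-xI)$ are real and exceed $1/6$.*

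*Proof.* Put $f(s,x)=\mathbb E\det(Z_s^\top Z_s-xI)$. Its roots $\lambda_i(s)$ are real by Lemma C.1 with $Y=I$, and they vary continuously with $s$.

The quantity $\chi_j(Z_s^\top Z_s)$ is the sum of the squared $j$-by-$j$ minors of $Z_s$. A minor is affine in each entry, and each minor of order $j-1$ lies in $(d-j+1)^2$ minors of order $j$. The heat equation thus gives

$$\partial_s\,\mathbb E\chi_j(Z_s^\top Z_s)=(d-j+1)^2\,\mathbb E\chi_{j-1}(Z_s^\top Z_s).$$

Equivalently $\partial_sf=-(xf')'$, where primes denote derivatives in $x$.

Let $\Phi=-f'/f=\sum_i(\lambda_i-x)^{-1}$. Then $\partial_s\log f=\Phi-x(\Phi^2-\Phi')$. For $0\le x<\min_i\lambda_i$, the functions $\Phi'$ and $\Phi''$ are positive, so

$$\partial_s\Phi=\Phi^2+2x\Phi\Phi'-2\Phi'-x\Phi''\le\Phi^2+2x\Phi\Phi'.\tag{2}$$

Set $\phi=4\operatorname{tr}\Omega$, $b(s)=\frac12e^{-2\phi s}$ and $\psi(s)=\Phi(s,b(s))$. Since $\lambda_i(0)\ge1$, we have $\psi(0)\le\phi/2$. As long as $b<\min_i\lambda_i$ and $\psi\le\phi$, inequality (2) gives $d\psi/ds\le\psi^2$. For $s\le\epsilon\le1/(2\phi)$ it follows that

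$$\min_i\lambda_i(s)-b(s)\ge\frac1{\psi(s)}\ge\frac2\phi-s\ge\frac3{2\phi}.$$

Both conditions therefore persist up to $s=\epsilon$, and $\min_i\lambda_i(\epsilon)>b(\epsilon)\ge1/(2e)>1/6$. ∎

**Proof of Proposition 3.1.**

*Step 1: landmarks.* Let $\alpha^2=16N$. Among all matrices $X_0=\alpha[e_{a_1},\dots,e_{a_d}]$, with repetitions allowed, choose one that maximizes $\det(I+Z_0Z_0^\top)$, where $Z_0=O^\top X_0$. Let $z_j$ be the columns of $Z_0$, and put

$$\Omega=(I+Z_0^\top Z_0)^{-1},\qquad R_j=\Big(I+\sum_{i\ne j}z_iz_i^\top\Big)^{-1}.$$

The determinant equals $(1+z_j^\top R_jz_j)/\det R_j$. Comparing $a_j$ with a uniformly random index gives

$$1/\Omega_{jj}=1+z_j^\top R_jz_j\ge16\operatorname{tr}R_j\ge16\operatorname{tr}\Omega.$$

Hence $\Omega_{jj}\le1/4$, and $\epsilon:=2\max_j\Omega_{jj}$ satisfies $\epsilon\le1/2$ and $\epsilon\operatorname{tr}\Omega\le1/8$.

If $a_i=a_j$ for some $i\ne j$, then $\Omega$ would fix $e_i-e_j$, forcing $\Omega_{jj}\ge1/2$. So the indices are distinct, and $X_0^\top X_0=\alpha^2I$.

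*Step 2: a dense correction.* Write $Z_0=\Theta(Z_0^\top Z_0)^{1/2}$ with $\Theta$ orthogonal. Put $\bar Z=\Theta\Omega^{-1/2}$ and $\Delta=O(\bar Z-Z_0)$. Since $(\sqrt{1+x}-\sqrt x)^2\le1/(1+x)$ for $x\ge0$, we have $\Delta^\top\Delta\preceq\Omega$. The columns of $\Delta$ thus satisfy $\|\Delta_j\|^2\le\epsilon/2$.

*Step 3: sparse columns with prescribed second moments.* Fix $j$ and work in $\mathbb R^N\times\mathbb R^d$. Let $g=(\alpha e_{a_j},z_j)$ and $h=(\Delta_j,0)$. Let $\xi$ equal $\|h\|^2e_i/h_i$ with probability $h_i^2/\|h\|^2$, with $\xi=0$ if $h=0$, and let $\xi'$ be an independent copy. Then $\mathbb E\xi=h$, and $D=\mathbb E\xi\xi^\top$ is diagonal with $2D\preceq\epsilon I$. Moreover,

$$(g+h)(g+h)^\top+\epsilon I=\mathbb E(g+\xi)(g+\xi)^\top+\tfrac12\mathbb E(\xi+\xi')(\xi+\xi')^\top+(\epsilon I-2D).$$

The right side is a finite sum of matrices $vv^\top$ in which the first block of $v$ has at most two non-zero entries. It is therefore the second moment matrix of a finitely supported random vector $(x_j,w_j)$ with $\operatorname{nnz}(x_j)\le2$.

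Draw these vectors independently, and let $X$ and $W$ have columns $x_j$ and $w_j$. Set

$$Z=O^\top X,\qquad Y=(I-OO^\top)X+OW.$$

The map $(X,W)\mapsto(Z,Y)$ acts orthogonally on each column, and it sends $(X_0+\Delta,Z_0)$ to $(\bar Z,X_0)$. By Lemma C.1(1), the polynomial $p$ of $(Z,Y)$ equals that of

$$\tilde Z=\bar Z+\sqrt\epsilon\,G_1,\qquad\tilde Y=X_0+\sqrt\epsilon\,G_2,$$

where $G_1$ and $G_2$ are independent standard Gaussian matrices.

*Step 4: the roots.* By Lemma C.2, the roots $\lambda_i$ of $\mathbb E\det(xI-\tilde Z^\top\tilde Z)$ exceed $1/6$.

The rows of $\tilde Y$ are independent. Their second moment matrices add up to $(\alpha^2+\epsilon N)I$, and each has trace at most $\alpha^2+\epsilon d\le\alpha^2+\epsilon N$. By (M3), the roots $\mu_i$ of $\mathbb E\det(xI-\tilde Y^\top\tilde Y)$ are real and at most $4(\alpha^2+\epsilon N)\le66N$.

Because $X_0^\top X_0=\alpha^2I$, the law of $\tilde Y^\top\tilde Y$ is invariant under orthogonal conjugation. Condition on $\tilde Z$, diagonalize $\tilde Z^\top\tilde Z$, and expand the determinant in principal minors. This gives

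$$p(x)=\sum_{l=0}^d(-x)^l\binom dl^{-1}\mathbb E\chi_{d-l}(\tilde Z^\top\tilde Z)\;\mathbb E\chi_l(\tilde Y^\top\tilde Y)=\frac1{d!}\sum_\pi\prod_{i=1}^d\big(\lambda_i-x\mu_{\pi(i)}\big),$$

where $\pi$ runs over the permutations of $[d]$. Hence $p>0$ on $[0,1/(396N)]$. By Lemma C.1(2), some realization satisfies

$$396N\,Z^\top Z\succ Y^\top Y\succeq X^\top(I-OO^\top)X.$$

Then $Z$ is invertible and $X^\top X\preceq(1+396N)Z^\top Z$, which proves the proposition. ∎

**Proof of Theorem 3.** Let $T=U_2\Sigma_2U_2^\top$. If $U_1^\top S$ is invertible, then (F1) with $B=(U_1^\top S)^{-1}U_1^\top$, together with $TU_1=0$, gives

$$\operatorname{err}(S)\le\|T^{1/2}(I-SB)\|^2\le\sigma_{d+1}+\|T^{1/2}S(U_1^\top S)^{-1}\|^2.\tag{3}$$

Proposition 3.1 with $O=U_1$ now gives the first bound.

For the second bound we may assume $\tau_d>0$. Cohen et al. (2016, Section 4) prove that for any matrix $F$, any $k\ge1$ and any $\eta\in(0,1/2)$, some diagonal $D$ with $O(k/\eta^2)$ non-zero entries satisfies

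$$\|F^\top D^2F-F^\top F\|\le\eta\big(\|F\|^2+\|F\|_F^2/k\big).$$

Apply this with $k=d$, $\eta=1/6$ and $F=[U_1,\kappa^{-1/2}T^{1/2}]$, where $\kappa=\sigma_{d+1}+\tau_d/d$. The right side is at most $1/2$. Let $R$ consist of the $N\le Cd$ non-zero columns of $D$. Then

$$\Gamma:=U_1^\top RR^\top U_1\succeq I/2,\qquad\|T^{1/2}R\|^2\le3\kappa/2.$$

Take $X$ from Proposition 3.1 for $O=R^\top U_1\Gamma^{-1/2}$. Then $S=RX$ is a 2-accumulation, and $S(U_1^\top S)^{-1}=RX(O^\top X)^{-1}\Gamma^{-1/2}$. The last term of (3) is at most $3\cdot397N\kappa\le C(\tau_d+d\sigma_{d+1})$. ∎

### D Proof of Theorem 4

We test a random subspace against a net, in the manner of Gluskin (1981). The net is bounded by the tensor-power argument of Welch (1974).

Let $r=\lceil\sqrt{md\log d}\rceil$, $n=d+r$ and $\nu=(m+1)d$. Let $\mathcal P$ be the set of orthogonal projectors onto the ranges of rank-$d$ matrices $S\in\mathbb R^{n\times d}$ with $\operatorname{nnz}(S)\le\nu$. It suffices to treat such $S$, since dependent columns can be replaced by coordinate vectors without increasing the error.

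*A net.* For $P\in\mathcal P$, let $\omega_P$ be the normalized exterior product of the columns of $S$. There are at most $(nd)^\nu$ supports. On each support, the $n$-th tensor power of the exterior product is a vector-valued polynomial of degree $nd$ in at most $\nu$ variables. The vectors $\omega_P^{\otimes n}$ thus span a space of dimension at most $R=(nd+1)^{2\nu}$. Put $H=\log(2R)\le Cmd\log d$.

If $\|P-P'\|_F^2\ge2H/n$, the principal angles $\vartheta_i$ between the two ranges satisfy

$$\langle\omega_P,\omega_{P'}\rangle^{2n}=\prod_i\cos^{2n}\vartheta_i\le e^{-n\|P-P'\|_F^2/2}\le e^{-H}.$$

For $k$ projectors pairwise separated in this way, let $\Gamma$ be the Gram matrix of the vectors $\omega_P^{\otimes n}$. Then

$$k^2=(\operatorname{tr}\Gamma)^2\le R\|\Gamma\|_F^2\le Rk+k^2/2,$$

so $k\le e^H$. Hence $\mathcal P$ has a net of size at most $e^H$ and Frobenius radius $\sqrt{2H/n}$.

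*A hard subspace.* Let $G\in\mathbb R^{n\times r}$ be standard Gaussian. For fixed $P$, the quantity $\|(I-P)G\|_F$ is 1-Lipschitz in $G$ and has mean at most $r$. Gaussian concentration on the net and the bound $\mathbb E\|G\|\le2\sqrt n$ give

$$\mathbb E\sup_{P\in\mathcal P}\|(I-P)G\|_F\le r+3\sqrt{2H}.$$

In the polar decomposition $G=O|G|$, the two factors are independent and $\mathbb E|G|=\gamma I$. We have $\mathbb E\operatorname{tr}|G|^2=nr$ and $\mathbb E\operatorname{tr}|G|^4=nr(n+r+1)$. Hölder's inequality then gives $\gamma\ge n/\sqrt{n+r+1}\ge\sqrt{n/2}$. By Jensen's inequality applied to $|G|$, some $O\in\mathbb R^{n\times r}$ with orthonormal columns satisfies

$$\sup_{P\in\mathcal P}\|(I-P)O\|_F^2\le\frac2n\big(r+3\sqrt{2H}\big)^2\le Cm\log d.$$

Take $K/n=(OO^\top+r^{-1}I)^{-1}$. Then $\tau_d=r\sigma_{d+1}\le r$. In (F3), the $r$-by-$r$ matrix $Q^\top(K/n)^{-1}Q$ has trace $1+\|(I-P)O\|_F^2$. Its smallest eigenvalue is at most its average eigenvalue, so

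$$\operatorname{err}(S)\ge\frac r{1+\|(I-P)O\|_F^2}\ge\frac{\tau_d}{Cm\log d}.\qquad∎$$
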